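# Exact Inference under Repeated Sections Is W[1]-Hard Unless an Ergodic Hidden Markov Model Can Be Made Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract**

A musical form such as AABA consists of a few sections that recur. Imposing it on a statistical model requires many binary equality constraints, and inference under arbitrary equalities is #P-hard. We ask which models can exploit a small number $k$ of distinct sections in a sequence of length $n$. We answer this question for every fixed, stationary, irreducible hidden Markov model with algebraic transition probabilities. If its output can be generated by a *lossless* model, in which a word and the two end states determine the hidden path, then exact inference and exact sampling take expected time $2^{O(k)}n^{O(1)}$. For every other model, exact inference is W[1]-hard, and the general $n^{O(k)}$ algorithm is optimal up to the constant in the exponent under the Exponential Time Hypothesis. A two-state chain observed through noise is already hard. We also give one fixed model for which even approximate sampling is hard when unary constraints are allowed.

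**Keywords**

Hidden Markov model, Equality constraint, Repetition, Parameterized complexity, Sampling.

## 1 Introduction

Finite-state models capture the local texture of music and text, but they rarely produce long repetitions. One remedy is to prescribe the repetitions and condition the model on them [6]. Conditioning on a regular constraint is polynomial [13]. Rivaud, Pachet and Roy [15] showed that inference under equalities between distant positions is #P-hard when the chain is part of the input. They also gave polynomial algorithms for non-crossing equalities and for one repeated pattern. Palindromic configurations were added in [14].

The equalities that motivate this work are highly structured. A piece may contain thousands of them and only a handful of distinct sections. This suggests asking which models remain tractable on *all* forms with few sections, however long the sections are and however they are interleaved.

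We show that the answer depends on whether the output process can be generated without losing information about the hidden path.

## 2 Hidden Markov Models under Repeated Sections

A *model* over a finite alphabet $\Sigma$ consists of nonnegative $h\times h$ matrices $T_a$, $a\in\Sigma$, with algebraic entries, whose sum $T$ is stochastic and irreducible. It starts from its stationary distribution $\pi$. A word $w=a_1\cdots a_n$ has probability
$$\mathbb P(w)=\pi T_w\mathbf 1,\qquad T_w=T_{a_1}\cdots T_{a_n}.$$
Two models are *equivalent* if they define the same $\mathbb P$.

A model is *lossless* if, between any two states, at most one path of positive probability emits a given word. In symbolic dynamics this says that the output is a finite-to-one factor of the hidden chain [9]. Stationary irreducible Markov chains of any order are lossless. So are all models whose next state is determined by the current state and the emitted letter.

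A *form* $F$ is a word over *sections* $z_1,\dots,z_k$, with prescribed lengths $\ell_1,\dots,\ell_k\ge1$. Substituting words for the sections gives a sequence of length $n$. The *inference problem* is to compute
$$Z(F)=\sum_{w_1\in\Sigma^{\ell_1},\dots,\,w_k\in\Sigma^{\ell_k}}\mathbb P\big(F(w_1,\dots,w_k)\big).$$
The *sampling problem* is to draw from $\mathbb P$ conditioned on $F$, when $Z(F)>0$. Every set of binary equalities is a form, with one section of length one per class of equal positions.

**Theorem 1.** *Fix a model as above.*

1. *If it is equivalent to a lossless model, inference takes time $2^{O(k)}n^{O(1)}$, and exact sampling takes the same expected time.*
2. *Otherwise, inference is W[1]-hard in the parameter $k$ under Turing reductions. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(k)n^{o(k)}$ for any computable $f$.*
3. *In both cases, inference takes time $n^{O(k)}$, and exact sampling takes the same expected time.*

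Earlier hardness results for constrained generation take the model or a grammar as part of the input [10, 12, 14, 15]. The dichotomy for counting CSPs [4] concerns variables with a fixed finite domain, whereas a section ranges over exponentially many words.

The closest algebraic work characterizes unambiguous weighted automata [1, 7, 8]. In particular, Guttenberg, Lhote, Shirmohammadi and Worrell [7] prove over $\mathbb Q$ that a pumping condition from [8] suffices for unambiguity, using a Burnside theorem. The first half of Section 4 is a version of that argument over number fields. What is new here is that a failure of pumping causes hardness, and that pumping, applied to a suitable polynomial, yields a lossless *stochastic* model.

Section 3 defines *pumpable* models and proves that all other models are hard. Section 4 proves that pumpable models are equivalent to lossless ones, which completes part 2. Section 5 gives the algorithms for parts 1 and 3 and treats specific cases.

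## 3 Complexity of the Inference Problem

### 3.1 The Matrix Monoid of a Model

Fix a minimal linear representation $\mathbb P(w)=\alpha A_w\beta$, of dimension $d$ and with algebraic entries. The rows $\alpha A_w$ span the row space, and the columns $A_w\beta$ span the column space [3].

Since $1$ is a simple eigenvalue of $T$, we have $\mathbf 1\pi=Q(T)$ for a polynomial $Q(z)=\sum_{j\ge1}Q_jz^j$. Hence
$$\mathbb P(u)\mathbb P(v)=\sum_jQ_j\sum_{|w|=j}\mathbb P(uwv).\tag{1}$$
By minimality, this says that $\beta\alpha=Q(\sum_aA_a)$. The matrices $A_u\beta\alpha A_v$ span all $d\times d$ matrices, so we obtain two facts.

- **(F1)** The $A_w$ span all $d\times d$ matrices.
- **(F2)** Every linear form in a matrix $X$ is a combination of the forms $\alpha A_uXA_v\beta$. As $\mathbb P(uwv)\le\mathbb P(w)$, it follows that $\|A_w\|\asymp\mathbb P(w)$.

Here $\asymp$ means equality up to factors that depend only on the model.

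Let $M$ be the Zariski closure of $\{cA_w: c\in\overline{\mathbb Q},\,w\in\Sigma^*\}$, taken over $\overline{\mathbb Q}\subset\mathbb C$. It is closed under products and scalar multiples.

Call $B\in M$ *stable* if $\operatorname{rank}B^2=\operatorname{rank}B$ and the set $\Lambda$ of its nonzero eigenvalues generates a torsion-free group $\Gamma$. Every element of $M$ has a stable power.

For stable $B$ and $\lambda\in\Lambda$, let $\Pi_\lambda$ be the spectral projector. Write $B\Pi_\lambda=\lambda\Pi_\lambda\exp(N_\lambda)$, where $N_\lambda$ is nilpotent and supported on the range of $\Pi_\lambda$. For $\sigma\in\overline{\mathbb Q}$ and a homomorphism $\chi:\Gamma\to\overline{\mathbb Q}^{\times}$, put
$$B(\sigma,\chi)=\sum_{\lambda\in\Lambda}\chi(\lambda)P_\lambda(\sigma),\qquad P_\lambda(\sigma)=\Pi_\lambda\exp(\sigma N_\lambda).$$
These matrices form a commutative group. Taking $\sigma=s$ and $\chi(\lambda)=\lambda^s$ gives $B^s$ for $s\ge1$, and defines $B^s$ for all $s\in\mathbb Z$.

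**Lemma 2.** *Let $B\in M$ be stable and nonzero. Every $B(\sigma,\chi)$ belongs to $M$. Moreover, some nonzero $E\in M$ and some $\lambda\in\Lambda$ satisfy $EB=BE=\lambda E$.*

*Proof.* Let $\mathcal R=\overline{\mathbb Q}[\sigma][\Gamma]$ be the group algebra, and let $\mathbf B=\sum_\lambda[\lambda]P_\lambda(\sigma)$, a matrix over $\mathcal R$. The substitution $\sigma\mapsto s$, $[\lambda]\mapsto\lambda^s$ embeds $\mathcal R$ in the ring of sequences indexed by $s\ge1$. It sends $\mathbf B$ to $(B^s)$. Thus every polynomial vanishing on $M$ vanishes at $\mathbf B$, and hence at its specializations $B(\sigma,\chi)$.

Choose a homomorphism $\nu:\Gamma\to\mathbb Z$ that is injective on $\Lambda$, and let $\lambda$ maximize it on $\Lambda$. The matrix $\tau^{-\nu(\lambda)}B(\sigma,\tau^\nu)$ is a polynomial in $1/\tau$ with values in $M$. So its constant term $P_\lambda(\sigma)$ lies in $M$. In the same way, the leading coefficient $E$ of $P_\lambda(\sigma)$ lies in $M$. It is annihilated by $N_\lambda$, which gives $EB=BE=\lambda E$. ∎

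**Lemma 3.** *Let $r$ be the least nonzero rank in $M$. Then $M$ contains an idempotent of rank $r$. For any such idempotent $e$, there is $g\ge1$ such that the polynomial $\varphi(X)=\operatorname{tr}((eXe)^g)/r$ satisfies, for all $X\in M$,*
$$(eXe)^g=\varphi(X)\,e,\qquad \varphi(X)=0\iff eXe=0.$$
*For every nonzero $X\in M$, there are words $u,v$ with $\varphi(A_uXA_v)\ne0$.*

*Proof.* Take $X\in M$ of rank $r$. By (F1), some $XA_u$ has nonzero trace. A stable power $B$ of it is nonzero, so $e=B^0\in M$ is an idempotent of rank $r$.

The set $eMe=\{X\in M:X=eXe\}$ is closed, and its nonzero elements are invertible on the range of $e$. The determinant on that range therefore has no zero on the projectivization of $eMe$. A hypersurface meets every projective variety of positive dimension, so this projectivization is finite. It is thus a finite subgroup of $\mathrm{PGL}_r$, and we let $g$ be its order.

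The last claim follows from (F1), which gives $u,v$ with $eA_uXA_ve\neq0$. ∎

Fix $e$ and $\varphi$ from now on. Call a sequence *geometric* if it has the form $c\mu^s$, $s\ge1$, where $c$ may be zero.

**Definition.** The model is *pumpable* if $s\mapsto\varphi(A_uA_b^sA_v)$ is geometric for all words $u,b,v$ such that $A_b$ is stable.

Let $B$ be stable and let $\psi$ be a homogeneous polynomial of degree $g$. Then $\psi(B^s)$ is an exponential polynomial. Its bases lie in the finite set $\Lambda_g$ of products of $g$ elements of $\Lambda$. If it is nonzero and geometric, its ratio lies in $\Lambda_g$. Being geometric is therefore a Zariski closed condition on $\psi$.

### 3.2 What an Inference Oracle Can Compute

Fix a finite set $\mathcal C\subset M$ of *constants*. A *term* is a word over sections and constants. An assignment of words $w_i$ to the sections evaluates a term in $M$, by replacing $z_i$ with $A_{w_i}$. A *product* is an expression $\Phi=\prod_j\varphi(t_j)$ in which the $t_j$ are terms. Lengths of sections are counted in unary.

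**Lemma 4.** *Given a product $\Phi$ over $k$ sections, its sum over all assignments can be computed in polynomial time, using an oracle for $Z$ on forms with $k+O(1)$ sections.*

*Proof.* A section that does not occur only contributes a known factor. We extend the oracle in three steps.

*Fixed letters.* Suppose a form also contains fixed letters. Replace each letter $a$ by a new section $y_a$ of length one. For $f:\Sigma\to\Sigma$, let $Z_f$ be the contribution of the assignments with $y_a=f(a)$ for all $a$. We want $Z_{\rm id}$.

Call a bijection $f$ a symmetry if $\mathbb P\circ f=\mathbb P$. Then $Z_f=Z_{\rm id}$. For each other bijection $f'$, fix a word $v_{f'}$ with $\mathbb P(f'(v_{f'}))\neq\mathbb P(v_{f'})$. The sum
$$\sum_{f\text{ bijective}}Z_f\prod_{f'}\Big(\mathbb P(f(v_{f'}))-\mathbb P(f'(v_{f'}))\Big)$$
is a fixed nonzero multiple of $Z_{\rm id}$.

Expand the product. By (1), each factor $\mathbb P(f(v))$ is obtained by appending a fresh section and then $v$, spelled with the $y_a$. Bijectivity is imposed by inclusion–exclusion over identifications of the $y_a$. This uses $O(1)$ queries and $O(1)$ new sections.

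*Traces.* By (F2), we can now sum $\operatorname{tr}(t)$ over all assignments, for any term $t$ whose constants are among the $A_a$.

*Other constants.* Suppose $C\in\mathcal C\cup\{e\}$ occurs $m$ times in $t$. Let $v_m(X)$ be the vector of monomials of degree $m$ in the entries of $X$. The sum of $\operatorname{tr}(t)$ is linear in $v_m(C)$.

Since $C\in M$, the vector $v_m(C)$ lies in the span of the $v_m(A_u)$. This span has dimension at most $(m+1)^{d^2}$, and $v_m(XA_a)$ is linear in $v_m(X)$. Breadth-first search therefore finds a basis indexed by words of polynomial length. Linear algebra expresses $v_m(C)$ in this basis. Doing this for each of the $O(1)$ constants uses polynomially many queries.

Finally, Lemma 3 gives $\Phi=\frac1r\operatorname{tr}\prod_j(et_je)^g$. ∎

Choose a ring $\mathcal O=\mathbb Z[\vartheta,1/D]$, with $\vartheta$ an algebraic integer, that contains all the fixed numbers in use. Call a prime $p\nmid D$ *admissible* if the minimal polynomial of $\vartheta$ has a simple root modulo $p$. Admissible primes have positive density by Chebotarev's theorem. Hensel lifting of a chosen root gives compatible reductions $\mathcal O\to\mathbb Z/p^t$.

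**Lemma 5.** *With the same oracle, and with an admissible $p$ given in unary, one can count in polynomial time the assignments for which $\Phi\not\equiv0\pmod p$.*

*Proof.* We use a modulus-amplifying polynomial, as in [2]. Take $t$ such that $p^t$ exceeds the number of assignments. Modulo $p^t$, the polynomial
$$\big(1-(1-z^{p-1})^t\big)^t$$
equals $1$ on units and $0$ on multiples of $p$. Its degree is polynomial. Expand it at $z=\Phi$, sum each power of $\Phi$ by Lemma 4, and reduce modulo $p^t$. ∎

### 3.3 The Reduction

**Proposition 6.** *If the model is not pumpable, then $k$-Clique on $N$ vertices can be solved in time $2^{O(k^2)}N^{O(1)}$, using an oracle for $Z$ on forms with $2k+O(1)$ sections and length $N^{O(1)}$.*

The lower bounds of Theorem 1 follow for such models, since $k$-Clique is W[1]-hard and has no $f(k)N^{o(k)}$ algorithm under ETH [5].

A vertex will be encoded by a power of a pumped word. The main difficulty is that a section ranges over all words, so unintended words must be decoded consistently too.

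*Proof.* We may assume that $k\le N$ and that $N$ is large.

**Step 1: a sequence with a zero.** Let $B=A_b$ witness that the model is not pumpable. Take $E$ and $\lambda$ from Lemma 2, and words $u,v$ with $U=eA_uEA_ve\ne0$. Put
$$E'=eA_uE,\qquad E''=EA_ve,\qquad\theta(X)=\varphi(E'XE'').$$
Then
$$E'B=\lambda E',\qquad BE''=\lambda E''.\tag{2}$$

Since $U^g$ is a nonzero multiple of $e$, we have $e\in E'M$ and $e\in ME''$. Also $\varphi(X)=\varphi(eXe)$. Hence $\theta(XB^sY)$ is not geometric for some $X,Y\in M$. Being geometric is a closed condition, so we may take $X=A_{u_1}$ and $Y=A_{u_2}$ for words $u_1,u_2$.

The units of $\mathcal R$ are the elements $c[\mu]$ with $c\ne0$. Thus $\theta(X\mathbf BY)\in\mathcal R$ is nonzero and is not a unit. It therefore vanishes at some point $(\sigma,\chi)$.

Let $G=B(\sigma,\chi)\in M$. The sequence $\theta(XGB^sY)$ vanishes at $s=0$. It is not identically zero, because translation by $(\sigma,\chi)$ is an automorphism of $\mathcal R$. Fix $s_1$ at which it is nonzero.

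Our constants are the $A_a$, together with $E'$, $E''$, $G$ and $B^{-1}$.

**Step 2: choosing the prime.** Schmidt [16] proved that a nonzero linear recurrence sequence, no ratio of whose distinct roots is a root of unity, has a number of integer zeros bounded in terms of its order. As $\Gamma$ is torsion-free, there is a constant $R$ such that every linear form in $v_g(B^s)$ vanishes either for all $s\in\mathbb Z$ or for at most $R$ values of $s$.

Let $L=2N^3$ and $W_t=\mathbb Z\cap[-tL,tL]$. Consider the matrix with rows $v_g(B^s)$, $s\in W_{R+1}$. It has a fixed number of columns, so it has polynomially many minors, each of polynomial bit length.

A nonzero element of $\mathcal O$ vanishes modulo $p$ only if $p$ divides the numerator of its norm. We can therefore find an admissible $p\le N^{O(1)}$ modulo which all nonzero minors remain nonzero, as do $\lambda$ and $\theta(XGB^{s_1}Y)$.

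From now on, matrices are reduced modulo $p$. The constants generate a monoid $\mathcal M$ of size at most $p^{d^2}$. We enumerate it, with a word of polynomial length for each element. We do the same for the submonoid $\mathcal A$ generated by the $A_a$.

For $x,y\in\mathcal A$, define
$$O(x,y)=\{s\in\mathbb Z:\theta(xGB^sy)=0\text{ in }\mathbb F_p\}.$$
Call $(x,y)$ *proper* if $O(x,y)$ does not contain $W_{R+1}$.

*A proper pair has at most $R$ zeros in $W_{R+1}$.* Indeed, $\theta(xGB^sy)$ is a linear form in $v_g(B^s)$. The rows indexed by its zeros thus have smaller rank modulo $p$ than the whole matrix. By the choice of $p$, the same holds in characteristic zero. So some linear form in characteristic zero vanishes on these rows without vanishing on all rows, and Schmidt's bound applies.

**Step 3: an extremal pair.** Let $m_t$ be the largest value of $|O(x,y)\cap W_t|$ over proper pairs. Steps 1 and 2 give
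$$1\le m_1\le\dots\le m_{R+1}\le R,$$
so $m_t=m_{t+1}$ for some $t\le R$. Find a proper pair $(x_0,y_0)$ attaining $m_t$, and put
$$C=O(x_0,y_0)\cap W_t=O(x_0,y_0)\cap W_{t+1}.$$
No proper pair has more than $|C|$ zeros in $W_{t+1}$. Fix $c_0\in C$.

The product of the positive differences of elements of $C$ is $N^{O(1)}$, while the product of the primes up to $N$ is exponential. Choose a prime $q\le N$ dividing none of these differences. Let
$$I=\{q,2q,\dots,Nq\},\qquad J=\{Nq,2Nq,\dots,N^2q\}.$$
The sums $i+j$, for $i\in I$ and $j\in J$, are distinct multiples of $q$ in $[1,L]$. We identify both $I$ and $J$ with the vertices of the graph, in increasing order.

**Step 4: the tests.** Let $u_0,v_0$ be words of polynomial length representing $x_0,y_0$. Use $k$ left sections of length $|u_0|+L|b|$ and $k$ right sections of length $|v_0|+L|b|$. Denote their values in $\mathcal A$ by $x_1,\dots,x_k$ and $y_1,\dots,y_k$.

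Each left value $x$ must pass two tests.

- **(L1)** We have $\theta(xz)\ne0$ for every $z\in\mathcal M$ such that $\theta(x_0B^iz)\ne0$ for all $i\in I$.
- **(L2)** For each $c\in C$, the set $O(x,y_0)$ meets $c-I$.

Each right value $y$ must pass the symmetric tests.

- **(R1)** We have $\theta(zy)\ne0$ for every $z\in\mathcal M$ such that $\theta(zB^jy_0)\ne0$ for all $j\in J$.
- **(R2)** For each $c\in C$, the set $O(x_0,y)$ meets $c-J$.

Finally, for all $1\le l,l'\le k$, we impose one more test.

- **(E)** The set $O(x_l,y_{l'})$ contains $c_0-i-j$ for some $(i,j)\in I\times J$ naming equal vertices if $l=l'$, and adjacent vertices if $l\ne l'$.

Tests (L1) and (R1) say that a product of polynomial size is nonzero modulo $p$. The remaining tests amount to $k^2+2k|C|$ conditions, each saying that such a product is zero. Inclusion–exclusion and Lemma 5 count the assignments passing all tests, within the stated time.

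**Step 5: a clique passes.** Encode a vertex by $b^{L-i}u_0b^i$ on the left, and by $b^jv_0b^{L-j}$ on the right. By (2), these words act inside $\theta$ as $x_0B^i$ and $B^jy_0$, up to nonzero factors. They pass (L1), (L2), (R1) and (R2). Their joint zero set is $O(x_0,y_0)-i-j$, so the encoding of a clique also passes (E).

**Step 6: every passing assignment gives a clique.** Let $x$ and $y$ be a left and a right value in a passing assignment. For all $x',y'\in\mathcal A$, tests (L1) and (R1) imply
$$O(x,y')\subseteq O(x_0,y')-I,\qquad O(x',y)\subseteq O(x',y_0)-J.\tag{3}$$

The pair $(x,y_0)$ is proper. Otherwise (3) would put all the integers of $[-L,0]$ in $C-I$, which has at most $RN$ elements.

The sets $c-I$, $c\in C$, lie in $W_{t+1}$. They are disjoint by the choice of $q$, and each meets $O(x,y_0)$ by (L2). By extremality of $|C|$, each meets it exactly once. Hence there is a unique $i(x)\in I$ with $c_0-i(x)\in O(x,y_0)$. Symmetrically, there is a unique $j(y)\in J$ with $c_0-j(y)\in O(x_0,y)$.

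Now suppose $s=c_0-i-j\in O(x,y)$. By (3), there are $j'\in J$ and $i'\in I$ with
$$s+j'\in O(x,y_0),\qquad s+j'+i'\in O(x_0,y_0).$$
The integer $s+j'+i'$ lies in $W_{t+1}$, hence in $C$. It is congruent to $c_0$ modulo $q$, so it equals $c_0$. Thus $i'=i$ and $j'=j$, and $c_0-i\in O(x,y_0)$. This proves $i=i(x)$. Applying the inclusions (3) in the other order proves $j=j(y)$.

Test (E) now says that $i(x_l)$ and $j(y_l)$ name the same vertex for each $l$, and that these $k$ vertices are pairwise adjacent. ∎

## 4 Pumpable Models Can Be Made Lossless

We need a projective form of the theorem of McNaughton and Zalcstein [11]. See [7] for related and more general statements over $\mathbb Q$.

**Lemma 7.** *Let $S$ be a finitely generated semigroup of matrices over a number field $K$. Suppose that every $X\in S$ satisfies $X^{2m}\in KX^m$ for some $m\ge1$. Then $S$ is finite up to nonzero scalars.*

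*Proof.* We use induction on the largest rank $r$ of a generator, the case $r=0$ being trivial.

Let $Y$ be a generator of rank $r$. The elements of $S$ mapping the row space of $Y$ onto itself induce a semigroup in $\mathrm{PGL}_r(K)$. All its elements have finite order, so it is a periodic group. Periodic linear groups over number fields are finite, by the theorems of Burnside and Schur.

Consider a product of generators that has rank $r$. Cut it after the last occurrence of its first generator, and continue in the same way on the remainder. This writes it as $Y_1Z_1\cdots Y_tZ_t$, where the $Y_i$ are distinct generators and each $Z_i$ is empty or ends with $Y_i$. Each $Z_i$ maps the row space of $Y_i$ onto itself. So there are finitely many elements of rank $r$ up to scalars, say $m_0$.

Represent any nonzero element, up to a scalar, by a shortest product. Every factor of length $m_0+1$ has rank less than $r$. Otherwise two of its prefixes would be proportional, and the product could be shortened. The element is therefore a product of such factors, followed by at most $m_0$ generators. The induction hypothesis applies to the semigroup generated by these factors. ∎

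**Proposition 8.** *A pumpable model is equivalent to a lossless model.*

*Proof.* **A finite graph.** Let $M_1,\dots,M_m$ be the irreducible components of $M$. For each index $i$ and letter $a$, choose indices $i\cdot a$ and $a\cdot i$ such that
$$M_iA_a\subseteq M_{i\cdot a},\qquad A_aM_i\subseteq M_{a\cdot i}.$$
Extend both actions to words. Let $V_{ij}$ be the finite-dimensional space of functions on $M_j$ spanned by the functions $Y\mapsto\varphi(XY)$, for $X\in M_i$.

Form a graph with vertices $(i,j)$ and edges $(i,a\cdot j)\to(i\cdot a,j)$ labeled $a$. Such an edge carries the linear map
$$V_{i,a\cdot j}\to V_{i\cdot a,j},\qquad\psi\mapsto\psi(A_a\,\cdot\,).$$
A path is determined by its label, its initial index $i$ and its final index $j$.

Take a closed path at $(i,j)$. Repeat it until its label $b$ has a stable matrix $B=A_b$. By pumpability and density, the finitely many closed sets
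$$\{(X,Y):\varphi(XB^2Y)=\mu\,\varphi(XBY)\},\qquad\mu\in\Lambda_g\cup\{0\},$$
cover $M\times M$. One of them contains the irreducible set $M_i\times M_j$. So the map $U$ carried by the repeated path satisfies $U^2=\mu U$.

Regard the edge maps as block matrices on $\bigoplus V_{ij}$. In fixed bases, their entries lie in a number field. The map of a path that is not closed has square zero. Lemma 7 thus shows that the path maps are finite in number, up to scalars.

**Positive weights.** Choose $i_0$ such that $M_{i_0}$ contains the identity. Start from the restrictions $\varphi|_{M_j}\in V_{i_0j}$ and push them along all paths. A *state* is a vertex together with a line spanned by a nonzero function obtained in this way. There are finitely many states. Choose a spanning function $\psi_\sigma$ for each state $\sigma$.

Whenever an edge sends $\psi_\sigma$ to $c\psi_\tau$ with $c\ne0$, draw an edge $\sigma\to\tau$ with the same label and weight $|c|^{1/g}$. In this new graph, at most one path with a given label joins two given states. Let $H(w)$ be the total weight of all paths labeled $w$. We claim that
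$$H(w)\asymp\mathbb P(w).\tag{4}$$

A path labeled $w$ from $\sigma$ to $\tau$ has weight $|c|^{1/g}$, where $\psi_\sigma(A_wY)=c\psi_\tau(Y)$. Evaluate this at a fixed $Y$ with $\psi_\tau(Y)\ne0$. As $\psi_\sigma$ is homogeneous of degree $g$, the weight is $O(\|A_w\|)$. The number of paths is bounded, so $H(w)=O(\mathbb P(w))$ by (F2).

Conversely, the polynomials $X\mapsto\varphi(A_uXA_v)$ have no common zero on $M\setminus\{0\}$, by Lemma 3. By the homogeneous Nullstellensatz, a power of each entry of $X$ is, on $M$, a homogeneous combination of finitely many of them. Hence
$$\|A_w\|^g=O\Big(\max_{u,v}|\varphi(A_{uwv})|\Big),$$
where $(u,v)$ ranges over a fixed finite set.

Suppose $\varphi(A_{uwv})\ne0$, and choose $j$ with $A_v\in M_j$. The path labeled $uw$ with initial index $i_0$ and final index $j$ sends the restriction of $\varphi$ to a function that is nonzero at $A_v$. It therefore lifts to the new graph. The part of the lift labeled $w$ has weight $\Omega(|\varphi(A_{uwv})|^{1/g})$. This proves (4).

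**Normalization.** Let $H_a$ be the matrix of weights of the edges labeled $a$. Summing (4) over words of length $n$ gives $\mathbf 1^\top(\sum_aH_a)^n\mathbf 1\asymp1$. So $\sum_aH_a$ has spectral radius $1$, and some strongly connected component has Perron root $1$.

Let $\rho$ be a positive algebraic right eigenvector of that component. On its states, set
$$T'_a(\sigma,\tau)=H_a(\sigma,\tau)\,\rho(\tau)/\rho(\sigma).$$
This is a lossless model. Its output law satisfies $\mathbb P'(w)=O(H(w))=O(\mathbb P(w))$.

Thus $\mathbb P'$ is stationary and absolutely continuous with respect to $\mathbb P$. Since $\mathbb P$ is a factor of an irreducible stationary chain, it is ergodic. Therefore $\mathbb P'=\mathbb P$. ∎

Propositions 6 and 8 prove part 2 of Theorem 1.

## 5 Specific Cases

### 5.1 Algorithms for Lossless and General Models

*Proof of Theorem 1, part 1.* Work with the lossless model, which has a fixed number $h$ of states. Group the assignments according to the supports $S_1,\dots,S_k$ of the matrices $T_{w_1},\dots,T_{w_k}$. There are at most $2^{h^2k}$ groups.

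Fix a nonempty group. The supports determine which sequences of hidden states can occur at the boundaries between sections. By losslessness there is at most one sequence for each pair of end states, so at most $h^2$ in all.

For one such sequence, starting at $\sigma_0$, let $m_i(\sigma,\tau)$ count the occurrences of $z_i$ that lead from $\sigma$ to $\tau$. Its contribution to $Z(F)$ factorizes as
$$\pi(\sigma_0)\prod_{i=1}^k\ \sum_{\substack{w\in\Sigma^{\ell_i}\\ \operatorname{supp}T_w=S_i}}\ \prod_{\sigma,\tau}T_w(\sigma,\tau)^{m_i(\sigma,\tau)}.$$

Each nonzero entry of $T_w$ is the weight of a single path. For $m\ge1$, its $m$th power is therefore obtained by raising every transition probability to the power $m$. A forward pass computes the inner sum by tracking at most $h^2$ paths and the support of the current prefix. Its state space has constant size, and all numbers have polynomial bit length.

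The same pass allows letters to be fixed. We can thus sample the letters of the sections one at a time from their exact conditional distributions. Comparing a lazily generated uniform number with these algebraic probabilities takes expected polynomial time. ∎

*Proof of Theorem 1, part 3.* The probability of $F(w_1,\dots,w_k)$ is a polynomial of degree at most $n$ in the $kh^2$ entries of the $T_{w_i}$. It can be expanded in time $n^{O(k)}$. The sum of each monomial over all assignments factorizes over the sections. Each factor is a coordinate of $\sum_{|w|=\ell_i}v_m(T_w)$ for some $m\le n$, which a linear recursion computes in polynomial time. Fixing letters and sampling work as before. ∎

### 5.2 Overlapping Repeats

A *repeat* $(i,j,\ell)$ imposes $X_{i+t}=X_{j+t}$ for $0\le t<\ell$. The case of one repeated pattern is treated in [15]. The following folding argument, in the manner of Stallings [17], handles any system of repeats, including overlapping ones.

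**Proposition 9.** *A system of $m$ repeats is equivalent to a form with at most $3m+1$ sections, computable in polynomial time. For a fixed lossless model, it can therefore be sampled exactly in expected time $2^{O(m)}n^{O(1)}$ whenever it has positive probability.*

*Proof.* Consider the digraph whose vertices are the classes $[t]$ of equal positions and whose arcs are the distinct pairs $([t],[t+1])$. Let $\mu$ be the number of arcs, minus the number of vertices, plus one. Without constraints, $\mu=0$.

Impose the equalities of a repeat from left to right. The first raises $\mu$ by at most one. Every later equality that merges two vertices also merges the two arcs entering them from their common predecessor. Hence $\mu\le m$ at the end.

Add a new vertex, with an arc from $[n]$ and an arc to $[1]$. All in-degrees and out-degrees are now positive, and arcs outnumber vertices by $\mu$. At most $2\mu$ arcs leave a vertex of out-degree at least two, and at most $2\mu$ arcs enter a vertex of in-degree at least two.

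Delete those arcs and the new vertex. What remains is a union of disjoint paths, since a remaining cycle would have been disconnected from the new vertex. There are at most $1-\mu+4\mu$ paths. The sequence $[1],\dots,[n]$ traverses each path completely whenever it meets it. These paths are the sections. ∎

### 5.3 A Two-State Chain Observed through Noise

Let $P$ be a positive invertible $2\times2$ stochastic matrix. Let $D_0,D_1$ be diagonal matrices with positive diagonals, summing to the identity, with $D_0$ not scalar. All entries are algebraic. The matrices $T_a=PD_a$ define the usual binary hidden Markov model.

**Proposition 10.** *Every such model satisfies the lower bounds in part 2 of Theorem 1.*

*Proof.* A common eigenvector of $T_0$ and $T_1$ would be an eigenvector of $P$, and hence of $D_0$. It would then be a coordinate vector, which is impossible since $P$ is positive. So there is no common invariant line, and the representation is minimal.

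Each $T_a$ has two nonzero real eigenvalues with distinct absolute values, so $T_a^2$ is stable. By Lemma 2, we can take for $e$ a spectral projector of $T_0$. Then $\varphi(X)=\operatorname{tr}(eX)$.

Let $\Pi_1,\Pi_2$ be the spectral projectors of $T_1$, with eigenvalues $\lambda_1,\lambda_2$. We have
$$\varphi(T_1^{2s})=\operatorname{tr}(e\Pi_1)\lambda_1^{2s}+\operatorname{tr}(e\Pi_2)\lambda_2^{2s}.$$
Both coefficients are nonzero, because there is no common eigenvector. The model is not pumpable, and Proposition 6 applies. ∎

### 5.4 A Model That Is Hard to Sample

Hardness of inference does not by itself rule out a sampler. For one model we can rule it out directly, provided that we allow *unary constraints*, which restrict the letters permitted at given positions.

**Proposition 11.** *There is a fixed model with the following property. Suppose that forms with unary constraints, of positive probability, can be sampled within total variation distance $1/3$ in time $f(k)n^{O(1)}$. Then $k$-Clique has a randomized fixed-parameter algorithm.*

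*Proof.* For binary words $v_t$, give two kinds of *blocks* the following weights:
$$\sharp\, v_1/\cdots/v_r\ \mapsto\ \sum_t2^{|v_t|_1},\qquad\flat\, v_1/\cdots/v_r\ \mapsto\ \sum_t|v_t|_0\,|v_t|_1.$$
Here $|v|_a$ counts the occurrences of $a$ in $v$. A fixed trim automaton with nonnegative integer weights computes both, by guessing $t$.

Join its final states to its initial states by a new letter $\natural$, and normalize with the Perron eigenvector. In the resulting model, the probability of $\natural b_1\natural\cdots\natural b_m\natural$, for a given total length, is proportional to the product of the weights of the blocks $b_i$.

Take a graph on $\{N+1,\dots,2N\}$ with at least one edge. Use $k$ binary sections $u_i$ of length $2N$, and put $x_i=|u_i|_1$. Six further sections supply fixed letters. Let
$$\Delta=k^2N^2,\qquad D=\Delta N^4,\qquad m=\lceil\Delta D\ln2\rceil.$$

For each $i<j$, include a $\sharp$-block that contains, for each ordered pair $(c,c')$ of adjacent vertices, the word
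$$u_i^{\Delta(2c-2N)}\,u_j^{\Delta(2c'-2N)}\,1^{\Delta(8N^2-c^2-c'^2)}.$$

For each $i$, include $(k-1)m$ copies of the $\flat$-block made of $u_i$ and $D$ copies of $01$. This block has weight $D+y_i$, where $y_i=x_i(2N-x_i)\le N^2$. Moreover $(1+y_i/D)^m=\Theta(2^{\Delta y_i})$.

Since $x(2N-x)+(2c-2N)x-c^2=-(x-c)^2$, the probability of an assignment is proportional, within a factor $2^{O(k^2)}$, to
$$\prod_{i<j}\ \sum_{(c,c')}2^{-\Delta\left((x_i-c)^2+(x_j-c')^2\right)}.$$
This is at least $1$ if the $x_i$ form a clique, and at most $N^{k^2}2^{-\Delta}$ otherwise. There are $2^{2Nk}$ assignments. If a clique exists and $N$ is large, the sampler therefore returns one with probability at least $1/2$. ∎

## 6 Discussion

For a fixed stationary irreducible model with algebraic transition probabilities, and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, inference under repeated sections is fixed-parameter tractable exactly when the output has a lossless presentation. In such a presentation, a section affects the hidden path through a bounded amount of information. Without one, a section can carry a number of polynomial size, and repeating it allows that number to be compared with those of other sections.

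The lower bounds have two limits. First, they count distinct sections, and the forms in the reduction repeat each section many times. They do not settle the complexity in terms of the number of repeats of Section 5.2. Second, the dichotomy concerns exact inference. Proposition 11 shows that approximate sampling can be hard for a fixed model, but which models can be sampled efficiently remains open.
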